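# Storage Lower Bounds for Transfer Learning with Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained kernel machine can be adapted to a new task by projection and translation, but it is usually stored together with its whole training set. We study how far any method can improve on these two operations if it keeps only $B$ bits about $n_s$ source examples in $\mathbb R^d$. We model the tasks as linearly related Gaussian processes. For isoperimetric inputs, a bounded kernel with a $\frac12$-Hölder feature map, bounded covariate shift and fixed positive label noise, we prove that $o(n_sd)$ bits give only a vanishing improvement over projection followed by translation with an explicit correction kernel. That predictor's risk can be matched within any fixed accuracy using $O(n_s)$ bits per source output. For noiseless spherical harmonic kernels of degree at least two, with sample sizes proportional to the number of features, we also find the order of the best possible improvement: for $B=\beta n_sd$ and $\beta\le1$, it is $\Theta(\beta)$. A quantized random coreset, stored with the source predictor, attains this order.

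## 1 Introduction

In transfer learning, the user of a pre-trained model often does not hold the data on which it was trained. Radhakrishnan, Ruiz Luyten, Prasad and Uhler [1] transfer a kernel machine using only its predictions. *Projection* maps the source predictions to target labels, and *translation* adds a correction fitted on the target data. They compute the risk of translation for linear models and propose shrinking the stored training set, for instance with coresets. This leaves open whether another summary of the source data could give a better scaling law, and how large it would have to be.

The closest lower bounds concern linear regression. Dagan, Kur and Shamir [2] and Sharan, Sidford and Valiant [3] showed that certain linear problems require $\Omega(d^2)$ bits. A recent preprint [4] uses posterior replicas to show that a streaming learner with $o(d^2)$ bits needs $\Omega(d\log(1/\epsilon))$ Gaussian examples to reach accuracy $\epsilon$. These bounds hold up to constants, and they do not cover nonlinear features. Memory or memorization of order $nd$, up to logarithms, is known to be necessary for particular classification problems [5, 6, 7], including one with quadratic features [6]. For continual learning, there are worst-case memory bounds [7, 8] and trade-offs for a specific family of regularizers [9]. To our knowledge, no earlier result identifies the risk of the best bounded-size transfer method for a general kernel.

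We identify this risk for linearly related Gaussian process tasks. There are two main results.

- **General kernels.** Assume isoperimetric inputs, a bounded $\frac12$-Hölder feature map, bounded covariate shift and fixed positive noise. With $c_s$ source outputs, projection followed by translation is asymptotically optimal among all $B$-bit methods whenever $c_sn_s\ll B\ll n_sd$. The bound is uniform in the number of target examples (Theorem 1).
- **Polynomial kernels.** For noiseless spherical harmonic kernels of degree at least two, in the proportional regime, the best improvement from $\beta n_sd$ bits is $\Theta(\beta)$ for $\beta\le 1$. If the two tasks coincide and the pooled data determine the target, the optimal risk is that of translation multiplied by $e^{-\Theta(\beta)}$, for every $\beta$ (Theorem 2).

Both lower bounds come from one inequality (Lemma 1). It says that the error of the source predictor stays close to a fixed Gaussian process even after the stored model is revealed. As in [4], the proof spreads the information in the stored model over many posterior replicas. The new step bounds the dependence between replicas for an arbitrary kernel by using Fredholm's determinant formula. The leading terms cancel exactly, so we obtain the risk itself and not just its order.

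## 2 Results

Let $K(x,x')=\langle\psi(x),\psi(x')\rangle$ be a kernel on $\mathcal X\subset\mathbb R^d$, with $\psi(x)\in\ell^2$ and $\|\psi(x)\|\le1$. Let the coordinates of $f_s:\mathcal X\to\mathbb R^{c_s}$ and a function $g$ be independent centered Gaussian processes with covariance $K$. The target task is
$$f_t=\omega f_s+\sqrt\varepsilon\,g,\qquad \omega\in\mathbb R^{1\times c_s},\quad \|\omega\|^2=1-\varepsilon .$$
As in [1], $\varepsilon$ measures the part of the target that no linear projection of the source explains.

The datasets $(X_s,y_s)$ and $(X_t,y_t)$ have $n_s$ and $n_t$ independent inputs from $\mathbb P_s$ and $\mathbb P_t$. Each label coordinate carries independent $N(0,\sigma^2)$ noise. The risk is $\mathcal R(\hat f)=\mathbb E(\hat f(x)-f_t(x))^2$, averaged over $x\sim\mathbb P_t$, the data and the tasks.

**Definition 1.** A **$B$-bit transfer method** has two stages, which share an independent random seed $Z$. Pre-training maps $(X_s,y_s,Z)$ to a stored model $M$ with entropy $H(M\mid Z)\le B$ bits. Adaptation maps $(M,Z,X_t,y_t)$ to a predictor. Both maps are arbitrary measurable functions and may depend on all parameters of the problem, including $\omega$. We write $\mathcal R_B$ for the infimum of the risk over such methods.

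Any file of $B$ bits is allowed, whether it holds weights, a coreset or a sketch of a covariance matrix.

The source predictor and its posterior covariance are
$$\hat f_s(x)=y_s\big(K(X_s,X_s)+\sigma^2I\big)^{-1}K(X_s,x),$$
$$\Sigma_{X_s}(x,x')=K(x,x')-K(x,X_s)\big(K(X_s,X_s)+\sigma^2I\big)^{-1}K(X_s,x').$$

**Definition 2.** Let $\Gamma=(1-\varepsilon)\,\mathbb E\,\Sigma_{X_s}+\varepsilon K$. The predictor obtained by **projection followed by translation** is
$$\hat f_{pt}(x)=\omega\hat f_s(x)+\big(y_t-\omega\hat f_s(X_t)\big)\big(\Gamma(X_t,X_t)+\sigma^2I\big)^{-1}\Gamma(X_t,x).$$

This is the translated predictor of [1], applied to $\omega\hat f_s$ with correction kernel $\Gamma$ and ridge $\sigma^2$. The kernel $\Gamma$ does not depend on the source sample.

### 2.1 Optimality of projection and translation for general kernels

We assume the following for a constant $L$.

- **(A1)** For every bounded 1-Lipschitz $F$ and every real $t$, $\mathbb E_{\mathbb P_s}e^{t(F-\mathbb EF)}\le e^{t^2/d}$.
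- **(A2)** $\|\psi(x)-\psi(x')\|^2\le L\|x-x'\|$.
- **(A3)** $d\mathbb P_t/d\mathbb P_s\le L$.

Condition (A1) is a form of the isoperimetry condition of Bubeck and Sellke [10]. It holds for the uniform distribution on the unit sphere and for Gaussians with covariance at most $I/d$. Condition (A2) holds for the Laplace and Gaussian kernels, and for ReLU neural tangent kernels on the sphere [11].

**Theorem 1.** *Assume (A1)–(A3), $\sigma>0$, $d\ge2$ and $n_s,n_t\ge1$. There is a constant $C$, depending only on $\sigma$ and $L$, such that:*

*a) For every $B$,*
$$\mathcal R_B\ \ge\ \mathcal R(\hat f_{pt})-C\left(\frac{B}{n_sd}+\frac1d+\frac1{n_s}\right)^{1/32}.$$

*b) For every $\eta\in(0,1]$, some method with $B\le Cc_sn_s/\eta$ has risk at most $(1+\eta)\mathcal R(\hat f_{pt})$. Its pre-training stage does not use $\omega$.*

*c) If $\varepsilon>0$ is known and $\omega$ is not, estimating $\omega$ by least squares on target data adds at most $Cc_s\varepsilon^{-1}n_t^{-1/3}$ to the bound in b).*

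The proof is in Appendix B.

**Remarks.** Parts a) and b) give $\mathcal R_B-\mathcal R(\hat f_{pt})\to0$ whenever $n_s\to\infty$ and $c_sn_s\ll B\ll n_sd$. The optimal risk is therefore flat across this range of model sizes. In particular, for fixed $c_s$, a coreset of $o(n_s)$ examples at fixed precision adds nothing to the compressed predictor in the limit, however the coreset is chosen. The scale $n_sd$ cannot be increased (Appendix C.3). We have not optimized the exponent $1/32$.

### 2.2 A scaling law in the model size for polynomial kernels

We next consider noiseless labels, as in the theory of [1], and models of size proportional to $n_sd$. Let $\mathbb P_s=\mathbb P_t$ be uniform on the unit sphere. Let $\psi=D^{-1/2}(Y_1,\dots,Y_D)$, where the $Y_j$ are an orthonormal basis of the spherical harmonics of degree $\ell$. Then $D\sim d^\ell/\ell!$, $\|\psi(x)\|=1$ and $\mathbb E\psi\psi^T=I/D$. Here $\Gamma$ is a multiple of $K$, so $\hat f_{pt}$ is exactly the minimum norm translated predictor of [1] built on $\omega\hat f_s$.

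**Theorem 2.** *Fix $\ell\ge2$, $c_s$, $\varepsilon\in[0,1)$ and $S,T\in(0,1)$. Let $\sigma=0$, and let $n_s/D\to S$ and $n_t/D\to T$ as $d\to\infty$. Then*
$$\mathcal R(\hat f_{pt})\to\mathcal R_0:=\big[\varepsilon+(1-\varepsilon)(1-S)\big](1-T).$$
*There are $c,C>0$, depending only on $\ell,\varepsilon,S,T$, such that for every fixed $\beta>0$ and $B=\beta n_sd$:*

*a) $\mathcal R_B\ge\mathcal R_0\,e^{-C\beta}-o(1)$.*

*b) $\mathcal R_B\le\mathcal R_0-c\min(\beta,1)+o(1)$. This bound is achieved by storing the rounded source predictor and a quantized random subset of the source inputs.*

*c) If $\varepsilon=0$ and $S+T\ge1$, then $\mathcal R_B\le\mathcal R_0\,e^{-c\beta}+o(1)$.*

The proof is in Appendix C.

**Remarks.** The value $\mathcal R_0$ is the scaling law of [1, Theorem 2] with $d$ replaced by $D$. By a), no method with $o(d^{\ell+1})$ bits improves on it, although the source predictor has only $O(d^\ell)$ weights. By a) and b), the best improvement is $\Theta(\beta)$ for $\beta\le1$, so a random coreset uses extra storage optimally up to a constant factor. In the setting of c), training on both datasets has vanishing risk, but no fixed $\beta$ reaches it. An analogy with linear regression in $\mathbb R^D$ would suggest a threshold of $D^2$ bits, whereas the true threshold is $Dd$.

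## 3 Discussion

In the models above, improving on projection and translation by a constant requires storage proportional to the number of coordinates in the source dataset. We close with one consequence and the limits of the analysis.

**What a pre-trained model should contain.** Knowledge of the source inputs tells the target user where the source predictor is reliable. Under the assumptions of Theorem 1, a model with $o(n_sd)$ bits conveys essentially no more of this than the average covariance $\mathbb E\Sigma_{X_s}$ does. A small model therefore only needs to preserve the source predictions.

**Scope of the bounds.** The risks are averages over Gaussian process tasks, and the target depends linearly on the source. The error in Theorem 1 is additive, so it does not determine rates when the risk itself tends to zero. The code in Theorem 1b is not claimed to be efficient.

**Sharper trade-offs.** We have not matched the constants in Theorem 2. It is also open whether its linear dependence on $\beta$, and its treatment of noiseless labels, extend to all kernels in Theorem 1.

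# Appendix

## A The Source Residual Given a Stored Model

Write $n=n_s$, $X=X_s=(x_1,\dots,x_n)$ and $K_X=K(X,X)$, and let $X_{-i}$ omit $x_i$. Information is measured in nats unless stated otherwise. Constants $c,C$ may change between lines. We use two standard inequalities [12]:

- the variational inequality $\mathrm{KL}(\nu\|\mu)\ge\mathbb E_\nu F-\log\mathbb E_\mu e^F$;
- the Efron–Stein inequality $\operatorname{Var}F(X)\le\sum_i\mathbb E(F(X)-F_i(X_{-i}))^2$, valid for any functions $F_i$.

Choose coordinates in which $\Lambda=\mathbb E_{\mathbb P_s}\psi\psi^T$ is diagonal, with entries $\lambda_p$. Identify a function with its weights through $w(x)=\sum_pw_p\psi_p(x)$. The Gaussian process then has law $N(0,I)$, and the series converges almost surely at each $x$.

Let $J_X=\psi(X)(K_X+\sigma^2I)^{-1}\psi(X)^T$. It satisfies $0\preceq J_X\preceq I$ and has rank at most $n$. Given $X$, each coordinate of $\hat f_s$ has law $N(0,J_X)$. Each coordinate of $f_s-\hat f_s$ has law $\pi_X=N(0,I-J_X)$ and is independent of $y_s$. For an independent $x\sim\mathbb P_s$, define
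$$v_X(x)=\Sigma_X(x,x),\qquad \bar v=\mathbb Ev_X(x),\qquad \kappa=\sigma^2+\bar v,$$
$$\Psi_k=\mathbb E_X\log\mathbb E_x\left(\frac{\kappa}{\sigma^2+v_X(x)}\right)^{k/2}.$$

The Gaussian $G$ below also appears in classical approximations to learning curves [13].

**Lemma 1.** *Suppose $\sigma>0$. Alternatively, suppose $\sigma=0$, $\psi$ is finite dimensional, $K_X$ is almost surely invertible and $\bar v>0$. Let $G=N(0,(I+n\Lambda/\kappa)^{-1})$. If $r$ has law $\pi_X$ given $(X,W)$, then for every integer $k\ge1$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(r\mid W)\,\|\,G\big)\le\frac{I(W;X)+n\Psi_k}{k}+\log(2n).$$

*Proof.* Given $(X,W)$, draw independent replicas $\mathbf r=(r_1,\dots,r_k)$ from $\pi_X$. Let $Q$ be their unconditional joint law. Relative entropy to a product measure is superadditive, so
$$k\,\mathbb E\,\mathrm{KL}(\mathrm{law}(r\mid W)\|G)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(\mathbf r\mid W)\|G^{\otimes k})=I(W;\mathbf r)+\mathrm{KL}(Q\|G^{\otimes k}).$$
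Data processing gives $I(W;\mathbf r)\le I(W;X)$. It remains to bound the last term.

First let $\sigma>0$. For $\tau>0$, put $G_\tau=N(0,(I+\tau\Lambda)^{-1})$. The densities of $\pi_X$ and $G_\tau$ with respect to $N(0,I)$ are
$$\det(I+K_X/\sigma^2)^{1/2}e^{-\sum_iw(x_i)^2/2\sigma^2}\quad\text{and}\quad\det(I+\tau\Lambda)^{1/2}e^{-\tau\sum_p\lambda_pw_p^2/2}.$$
Let $F(x,\mathbf r)=-\sum_jr_j(x)^2/2\sigma^2$. Computing $\mathbb E\,\mathrm{KL}(\pi_X^{\otimes k}\|G_\tau^{\otimes k})$ in two ways gives
$$I(X;\mathbf r)+\mathrm{KL}(Q\|G_\tau^{\otimes k})=\frac k2\left[\mathbb E\log\frac{\det(I+K_X/\sigma^2)}{\det(I+\tau\Lambda)}+\tau\bar v\right]+\sum_i\mathbb EF(x_i,\mathbf r).\tag{1}$$

Since the inputs are independent, $I(X;\mathbf r)\ge\sum_iI(x_i;\mathbf r)$. Apply the variational inequality given $\mathbf r$, and then Jensen's inequality given $X$:
$$\begin{aligned}I(x_i;\mathbf r)&\ge\mathbb EF(x_i,\mathbf r)-\mathbb E\log\mathbb E_xe^{F(x,\mathbf r)}\\&\ge\mathbb EF(x_i,\mathbf r)-\mathbb E_X\log\mathbb E_x\big(1+v_X(x)/\sigma^2\big)^{-k/2}.\end{aligned}\tag{2}$$

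By Fredholm's formula, a principal $j\times j$ minor of $K_X$ has expectation $j!\,e_j$, where $\det(I+\tau\Lambda)=\sum_je_j\tau^j$ and $e_j\ge0$. Expanding in principal minors,
$$\mathbb E\det(\sigma^2I+K_X)=n!\sum_{j=0}^n\frac{\sigma^{2(n-j)}}{(n-j)!}e_j\le n!\,\tau^{-n}e^{\tau\sigma^2}\det(I+\tau\Lambda).\tag{3}$$
The inequality holds because the sum is the coefficient of $\tau^n$ in $e^{\tau\sigma^2}\det(I+\tau\Lambda)$. Substitute (2) and (3) into (1), using $\mathbb E\log\det\le\log\mathbb E\det$. The terms involving $F$ and $\Lambda$ cancel, leaving
$$\mathrm{KL}(Q\|G_\tau^{\otimes k})\le\frac k2\big[\log n!-n\log\tau+\tau\kappa\big]+n\,\mathbb E_X\log\mathbb E_x(\sigma^2+v_X(x))^{-k/2}.\tag{4}$$

Inequality (4) extends to the stated noiseless case. Indeed, as $\sigma\downarrow0$ with $\tau$ fixed, $Q$ converges weakly and $\sigma^2+v_X$ decreases to its noiseless value. Relative entropy is lower semicontinuous, so the bound passes to the limit.

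Finally take $\tau=n/\kappa$. The right side of (4) becomes $\frac k2\log(n!\,e^n/n^n)+n\Psi_k$. By Stirling's bound, this is at most $k\log(2n)+n\Psi_k$. ∎

The next lemma removes the source predictor from the problem. For $(W,r)$ as in Lemma 1, put $z=\sqrt{1-\varepsilon}\,r+\sqrt\varepsilon\,g_1$, where $g_1$ is an independent copy of $g$. The covariance kernel of $z$ is $\Gamma$. Let $R_W(m)$ be the least risk of predicting $z(x)$ from $W$ and $m$ samples of $z$, taken at independent inputs from $\mathbb P_t$ with noise variance $\sigma^2$.

**Lemma 2.** *For every $B$-bit method, there is such a pair $(W,r)$ with $I(W;X)\le B+n\sqrt d$ for which the method has risk at least $(1-d^{-1/2})R_W(n_t)$.*

*Proof.* Let $\eta=d^{-1/2}$ and write $\omega=\sqrt{1-\varepsilon}\,u$ with $\|u\|=1$. Split the source residual, the process $g$ and the target noise $\xi$ as
$$u(f_s-\hat f_s)=\sqrt\eta\,r_0+\sqrt{1-\eta}\,r,\quad g=\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_1,\quad \xi=\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_1.$$
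Here $r_0,r$ are independent with law $\pi_X$ given $(X,y_s,Z)$. The $g_i$ and $\xi_i$ are independent copies of $g$ and $\xi$.

Set $U=u\hat f_s+\sqrt\eta\,r_0$ and $W=(M,Z,U)$. Then
$$f_t=\sqrt{1-\varepsilon}\,U+\sqrt{\varepsilon\eta}\,g_0+\sqrt{1-\eta}\,z.$$
Revealing $U,g_0,\xi_0$ can only help the adaptation stage. It must then predict $\sqrt{1-\eta}\,z$ from $W$ and $z(X_t)+\xi_1$, and $(g_0,\xi_0)$ is independent of that problem. This proves the risk bound.

Given $X$, the law of $U$ is $N(0,\eta I+(1-\eta)J_X)$. Its relative entropy to $N(0,\eta I)$ is at most $\operatorname{tr}J_X/2\eta\le n/2\eta$. Hence $I(W;X)\le I(U;X)+H(M\mid Z)\le n\sqrt d+B$. ∎

## B Proof of Theorem 1

We first show that the posterior variance is nearly constant. Let $a=1+\sigma^{-2}$.

**Lemma 3.** *For any kernel with diagonal at most one and any inputs,*
$$\sum_i\big(v_{X_{-i}}(x)-v_X(x)\big)\le a.\tag{5}$$
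*Under (A1) and (A2), for independent $x,x'\sim\mathbb P_s$,*
$$\mathbb E\Sigma_X(x,x')^2\le\frac C{n+1},\qquad \mathbb E(v_X(x)-\bar v)^2\le C(d^{-1/2}+n^{-1/2}),\tag{6}$$
$$\Psi_k\le Ck\big((k/d)^{1/3}+n^{-1/2}\big).\tag{7}$$

*Proof.* We have $v_X(x)=\min_\alpha\{\|\psi(x)-\sum_i\alpha_i\psi(x_i)\|^2+\sigma^2\|\alpha\|^2\}\le1$. Thus the minimizer satisfies $\sigma^2\|\alpha\|^2\le1$. Setting its $i$th coordinate to zero raises the objective by at most $(1+\sigma^2)\alpha_i^2$. Summing over $i$ gives (5).

Adding $x'$ to $X$ lowers the variance at $x$ by $\Sigma_X(x,x')^2/(\sigma^2+v_X(x'))$. By (5) and exchangeability, the mean decrease is at most $a/(n+1)$. This gives the first bound in (6).

Let $b_i=\mathbb E_x(v_{X_{-i}}(x)-v_X(x))$. Viewed as an operator on $L^2(\mathbb P_s)$, the kernel $\Sigma_{X_{-i}}-\Sigma_X$ is positive of rank at most one, so its norm is its trace $b_i$. Split $X$ into halves $X',X''$. If $x_i$ is not in $X'$, this operator is dominated by $\Sigma_{X'}$, and likewise for $X''$. Therefore $\max_ib_i\le\|\Sigma_{X'}\|_{HS}+\|\Sigma_{X''}\|_{HS}$. Efron–Stein, (5) and the first bound in (6) now give
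$$\operatorname{Var}_X\big(\mathbb E_xv_X(x)\big)\le\mathbb E\sum_ib_i^2\le a\,\mathbb E\max_ib_i\le Cn^{-1/2}.\tag{8}$$

Next, let $F$ be bounded with $|F(x)-F(x')|\le h\|x-x'\|^{1/2}$. For $b>0$, the function $F_b(x)=\inf_y\{F(y)+h\|x-y\|/b\}$ is $(h/b)$-Lipschitz and satisfies $F-hb\le F_b\le F$. Apply (A1) to $F_b$, first with $b=d^{-1/4}$ and then with $b=(t/d)^{1/3}$. For $t>0$ this gives
$$\operatorname{Var}F\le6h^2d^{-1/2},\qquad\log\mathbb Ee^{t(F-\mathbb EF)}\le(h+h^2)\,t\,(t/d)^{1/3}.\tag{9}$$
Since $v_X=\langle\psi,(I-J_X)\psi\rangle$, (A2) lets us take $F=v_X$ and $h=2\sqrt L$. Together with (8), this gives the second bound in (6).

For (7), use (9) with $F=\log(\kappa/(\sigma^2+v_X))$, $h=2\sqrt L/\sigma^2$ and $t=k/2$. Averaged over $X$ and $x$,
$$\mathbb EF\le\mathbb E\frac{\kappa}{\sigma^2+v_X(x)}-1=\mathbb E\frac{(v_X(x)-\bar v)^2}{\kappa(\sigma^2+v_X(x))}\le C(d^{-1/2}+n^{-1/2}).$$
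As $d^{-1/2}\le(k/d)^{1/3}$, the claim follows. ∎

### B.1 Proof of part a)

We may assume $B\le nd$, since $\mathcal R(\hat f_{pt})\le1$. Take $W$ from Lemma 2, and set
$$b=\frac B{nd}+d^{-1/2},\qquad\delta=b^{1/4}+n^{-1/2}.$$
Lemma 1 and (7), with $k=\lceil db^{3/4}\rceil$, give
$$\mathbb E\,\mathrm{KL}(\mathrm{law}(r\mid W)\|G)\le Cn\delta.\tag{10}$$

Let $R(m)$ be the least risk for $z$ among predictors that ignore $W$ and are linear in the $m$ target labels. This is the mean posterior variance for the kernel $\Gamma$. Since $f_t-\omega\hat f_s$ has covariance $\Gamma$, we have $R(n_t)=\mathcal R(\hat f_{pt})$. We must bound $\Delta(m)=R(m)-R_W(m)\in[0,1]$ at $m=n_t$.

By (5), $R(m)-R(m+1)\le a/(m+1)$. Since $R_W$ is nonincreasing, $\Delta(n_t+j)\ge\Delta(n_t)-aj/(n_t+1)$. Put $N=2n_t+1$ and sum the positive parts over $0\le j\le n_t$:
$$\sum_{m<N}\Delta(m)\ge\frac{(n_t+1)\Delta(n_t)^2}{2a}.\tag{11}$$

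Let $o\in\mathbb R^N$ be noisy values of $z$ at target inputs $X'=(x_1',\dots,x_N')$. Let $\mathcal G$ be any nondegenerate centered Gaussian law on $\mathbb R^N$ that depends only on $X'$ and has coordinate variances at most $1+\sigma^2$. We claim that
$$\sum_{m<N}\Delta(m)\le2(1+\sigma^2)\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(o\mid W,X')\|\mathcal G\big).\tag{12}$$
Let $\mu_m$ and $\mu_m'$ be the conditional means of $o_{m+1}$ given $o_1,\dots,o_m$ under the two laws. By the variational inequality with a linear test function, the corresponding term in the chain rule is at least $\mathbb E(\mu_m-\mu_m')^2/(2(1+\sigma^2))$. Here $\mu_m$ is the Bayes predictor of $z(x'_{m+1})$, while $\mu_m'$ is linear and ignores $W$. Thus
$$\mathbb E(\mu_m-\mu_m')^2=\mathbb E(z(x'_{m+1})-\mu_m')^2-R_W(m)\ge\Delta(m),$$
which proves (12).

We make two choices of $\mathcal G$. The first is the law of $o$ when $r$ is replaced by a sample from $G$. By (10) and data processing, the expected relative entropy in (12) is then at most $Cn\delta$.

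The second has covariance $\varepsilon K(X',X')+((1-\varepsilon)\bar v+\sigma^2)I$. By convexity, conditioning additionally on $X$ can only increase the expected relative entropy, and it makes $o$ Gaussian. For $A_1,A_2\succeq\sigma^2I$, the symmetrized relative entropy gives
$$\mathrm{KL}(N(0,A_1)\|N(0,A_2))\le\tfrac12\operatorname{tr}\big(A_1^{-1}(A_1-A_2)A_2^{-1}(A_1-A_2)\big)\le\frac{\|A_1-A_2\|_F^2}{2\sigma^4}.$$
By (A3) and (6), the expected relative entropy in (12) is therefore at most
$$C\,\mathbb E\|\Sigma_X(X',X')-\bar vI\|_F^2\le C(N\delta+N^2/n).$$

Combining both choices with (11) and (12),
$$\Delta(n_t)^2\le C\min\left(\frac{n\delta}N,\ \delta+\frac Nn\right)\le C\sqrt\delta.$$
By Lemma 2, the risk is at least $\mathcal R(\hat f_{pt})-d^{-1/2}-C\delta^{1/4}$, which implies a). ∎

### B.2 Proof of parts b) and c)

We use the strong functional representation lemma [14]. For random variables $Y,U$ in Polish spaces with mutual information $I<\infty$ bits, there is a seed $Z$, independent of $Y$, such that $U$ can be realized as a function of $(Y,Z)$ with $H(U\mid Z)\le I+\log_2(I+1)+4$ bits.

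Let $Y=(X,y_s)$ and $U=\hat f_s+\sqrt\eta\,r_0$, where the coordinates of $r_0$ are fresh samples from $\pi_X$. Comparing each coordinate with $N(0,\eta I)$ gives
$$I(Y;U)\le\frac{c_s}2\,\mathbb E\left[\log\det(I+K_X/\sigma^2)+\frac{\operatorname{tr}J_X}\eta\right]\le\frac{c_sn}2\left(\log a+\frac1\eta\right).$$
Store $M=U$ and use it in place of $\hat f_s$ in Definition 2. The covariance of $f_t-\omega U$ is at most $(1+\eta)\Gamma$, which proves b).

For c), hold out $q=\lceil n_t^{2/3}\rceil$ target examples. By (5), this costs at most $Cn_t^{-1/3}$. Let $\hat f_{\omega'}$ be the predictor from b), built from the remaining examples with $\omega'$ in place of $\omega$. Choose $\omega'$ in the unit ball to minimize the held-out squared error.

For a held-out pair $(x,y)$, we can write $\hat f_{\omega'}(x)-y=\langle(\omega'-\omega,1),V\rangle$, where $V\in\mathbb R^{c_s+1}$ does not depend on $\omega'$. Given all inputs, $V$ is centered Gaussian. Its coordinates have variance at most $C/\varepsilon$. Indeed, $f_t-\omega U$ and the coordinates of $U$ have conditional covariance at most $2K\preceq2\Gamma/\varepsilon$, and the regression has error variance at most one for covariance $\Gamma$.

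Given the functions and the remaining data, the held-out vectors $V$ are independent and identically distributed. Their empirical second moment matrix therefore has expected Frobenius error at most $(\mathbb E\|V\|^4/q)^{1/2}\le Cc_s/(\varepsilon\sqrt q)$. Since $\|(\omega'-\omega,1)\|^2\le5$, the excess risk of the minimizer is at most ten times this error. ∎

## C Proof of Theorem 2

Let $P=I-J_X$, the projection onto the orthogonal complement of the source features. Let $\Pi$ project onto the span of the target features. Up to $D$ random features are almost surely linearly independent, because a nonzero harmonic vanishes only on a null set. The harmonics of degree $\ell$ are irreducible under rotations, so
$$\mathbb EP=\bar vI,\qquad \bar v=1-n/D.$$
Hence $\Gamma=sK$ with $s=\varepsilon+(1-\varepsilon)\bar v$, and $\mathcal R(\hat f_{pt})=s(1-n_t/D)\to\mathcal R_0$.

We use Bernstein's inequality: a trigonometric polynomial $p$ of degree $j$ satisfies $\|p'\|_\infty\le j\|p\|_\infty$. Applied on great circles, it shows that $\psi$ is $\ell$-Lipschitz in geodesic distance.

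Without noise, $v_X(x)=\|P\psi(x)\|^2$ has zeros, so we need a small ball estimate. The proof uses orthogonalization of slices, as in [15], and decoupling, as in [16]. We need a version that loses no power of $d$.

**Lemma 4.** *If $n/D\to S<1$, there are $c,C_0>0$ such that, for large $d$, every $X$ satisfies $\mathbb E_xv_X(x)^{-k}\le3C_0^k$ for $0<k\le cd$.*

*Proof.* Let $A$ be a linear map on $(\mathbb R^d)^{\otimes\ell}$ with $\|A\|\le1$ and $\|A\|_F^2\ge\theta d^\ell$. We first show that, for independent standard Gaussian vectors $h_j$,
$$\mathbb E\|A(h_1\otimes\cdots\otimes h_\ell)\|^{-k}\le(Cd^{-\ell/2})^k\qquad(0<k\le cd),\tag{13}$$
where $c,C$ depend only on $\theta,\ell$. We use induction on $\ell$. The case $\ell=0$ is immediate.

Let $q=\lceil\theta d/2\rceil$, and choose indices $j_1,\dots,j_q$ successively. Let $E_i$ be the span of the ranges of $A(e_{j_p}\otimes\cdot)$ for $p<i$. For $i\le q$ its dimension is at most $\theta d^\ell/2$, so $\|P_{E_i^\perp}A\|_F^2\ge\theta d^\ell/2$. Hence there is a new index $j_i$ for which $A_i=P_{E_i^\perp}A(e_{j_i}\otimes\cdot)$ satisfies $\|A_i\|_F^2\ge\theta d^{\ell-1}/2$.

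Fix $u=h_2\otimes\cdots\otimes h_\ell$. The vectors $A_iu$ are orthogonal, and by induction they are almost surely nonzero. The component of $A(h_1\otimes u)$ along $A_iu$ is $\|A_iu\|h_{1,j_i}$, plus terms not involving $h_{1,j_1},\dots,h_{1,j_i}$. Apply the arithmetic–geometric mean inequality to the squares of these $q$ components. Then integrate $h_{1,j_1},\dots,h_{1,j_q}$ in that order.

A standard Gaussian scalar $h$ satisfies $\sup_b\mathbb E|h+b|^{-t}\le C^t$ for $0\le t\le\frac12$. Thus, for $k\le q/2$,
$$\mathbb E_{h_1}\|A(h_1\otimes u)\|^{-k}\le(C/\sqrt q)^k\prod_{i=1}^q\|A_iu\|^{-k/q}.$$
Hölder's inequality and the induction hypothesis give (13).

Up to an isometry, $\psi(x)$ is the projection of $x^{\otimes\ell}$ onto the traceless symmetric tensors, multiplied by a constant that is at least one. Hence $\sqrt{v_X(x)}\ge\|Ax^{\otimes\ell}\|$, where $A$ projects onto a space of symmetric tensors of dimension at least $D-n\ge\theta d^\ell$.

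Write $x=h/\|h\|$ with $h=h_1+\dots+h_\ell$. The event $\|h\|^2\le2\ell d$ is independent of $x$ and has probability at least $\frac12$. Therefore
$$\tfrac12\Pr(v_X(x)\le t^2)\le p:=\Pr\big(\|Ah^{\otimes\ell}\|\le t(2\ell d)^{\ell/2}\big).$$
Take independent copies $h_j'$ and apply Cauchy–Schwarz once for each $j$. With probability at least $p^{2^\ell}$, the last event holds for all $2^\ell$ ways of choosing between $h_j$ and $h_j'$. The alternating sum of the corresponding vectors $Ah^{\otimes\ell}$ is $\ell!\,A\bigotimes_j(h_j-h_j')$. By (13) and Markov's inequality, $p^{2^\ell}\le(Ct)^{cd}$.

After changing constants, $\Pr(v_X(x)\le t)\le2(C_0t)^{2cd}$ for all $t>0$. Integrating this bound proves the lemma. ∎

**Lemma 5.** *Let $n/D\to S\in(0,1)$. For fixed $x$ and $\|y\|\le1$,*
$$\operatorname{Var}\big(y^TP\psi(x)\big)\le3^\ell D^{-1/2},\qquad\operatorname{Var}v_X(x)\le9^\ell/D.\tag{14}$$
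*Moreover, if $\ell\ge2$ and $c>0$ is small enough, then $\Psi_k\le C\sqrt d$ for $k=\lfloor cd\rfloor$ and large $d$.*

*Proof.* Removing $x_i$ increases $P$ by $uu^T$ for a unit vector $u$. The law of $uu^T$ is rotation invariant, so $\mathbb E\langle u,y\rangle^4\le\mathbb E\langle u,y\rangle^2\le1/D$. Harmonics of degree $\ell$ satisfy $\|Y\|_4\le3^{\ell/2}\|Y\|_2$ [17]. By invariance, this gives $\mathbb E\langle u,\psi(x)\rangle^4\le9^\ell/D^2$. Efron–Stein and Cauchy–Schwarz now yield (14).

For the last claim we use second-order concentration, an idea from [18]. Write $v=v_X$ and
$$\zeta^2=2\,\mathbb E_x\big[(v-\bar v)^2+\|\nabla v\|^2\big],$$
where $\nabla$ is the spherical gradient. Since $v$ has degree at most $2\ell$, its expansion in harmonics gives $\mathbb E_x\|\nabla v\|^2\le2\ell(2\ell+d-2)\mathbb E_x(v-\bar v)^2$. By (14) and $\ell\ge2$, we get $\mathbb E\zeta^2\le Cd/D\le C/d$.

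The set where $|v-\bar v|\le\zeta$ and $\|\nabla v\|\le\zeta$ has measure at least $\frac12$. Let $\rho(x)\le\pi$ be the geodesic distance to it. Lévy's inequality [19] states that $\Pr(\rho>t)\le e^{-(d-2)t^2/2}$, so $\mathbb E_xe^{(d-2)\rho^2/4}\le2$. By Bernstein's inequality, $|v''|\le4\ell^2$ on great circles. Taylor's theorem then gives
$$v(x)\ge\bar v-5\zeta-2\ell^2\rho(x)^2.$$

Put $t_0=C_0^{-2}$. Where $v\ge t_0$, we have $\log(\bar v/v)\le(5\zeta+2\ell^2\rho^2)/t_0$. Where $v<t_0$, we have $(\bar v/v)^{k/2}\le t_0^{k/2}v^{-k}$. Choose $c$ so that Lemma 4 applies and $k\ell^2/t_0\le(d-2)/4$. Then
$$\mathbb E_x(\bar v/v)^{k/2}\le2e^{5k\zeta/(2t_0)}+3.$$
Hence $\Psi_k\le\log5+Ck\,\mathbb E\zeta\le C\sqrt d$. ∎

### C.1 Proof of part a)

Here $\Lambda=I/D$ and $\kappa=1-n/D$, so $G=N(0,\bar vI)$. Lemmas 1, 2 and 5, followed by data processing, give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(z\mid W)\,\|\,N(0,sI)\big)\le C\beta D+o(D).$$

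The target labels reveal exactly $\Pi z$. Let $\nu$ be the law of $(I-\Pi)z$ given $(W,X_t,\Pi z)$, on a space of dimension $N=D-n_t$. By the chain rule, $\mathbb E\,\mathrm{KL}(\nu\|N(0,sI_N))$ obeys the same bound.

We have $\mathbb E\|(I-\Pi)z\|^2=sN$ and $\mathbb E\operatorname{tr}\operatorname{Cov}\nu=D\,R_W(n_t)$. An isotropic Gaussian maximizes entropy for a given total variance. This fact and Jensen's inequality give
$$\mathbb E\,\mathrm{KL}(\nu\|N(0,sI_N))\ge\frac N2\log\frac{sN}{D\,R_W(n_t)}.$$
Thus $R_W(n_t)\ge\mathcal R_0e^{-C\beta}-o(1)$, and Lemma 2 completes the proof. ∎

### C.2 Proof of part b)

For $\theta\in(0,1)$, take a geodesic $\theta/\ell$-net of the sphere with at most $(C/\theta)^d$ points. Use the seed to rotate it by an independent Haar rotation for each $j$. Let $\tilde x_j$ be the point of the $j$th net nearest to $x_j$. The $\tilde x_j$ are independent and uniform, each costs $d\log_2(C/\theta)$ bits, and $\|\psi(\tilde x_j)-\psi(x_j)\|\le\theta$.

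Let $b=(1-S)T(1-T)$ and $\theta=b/4$. Store $\tilde x_1,\dots,\tilde x_q$, where $q=\lfloor c\min(\beta,1)n\rfloor$. Also store the weights of $\hat f_s$, rounded to multiples of $D^{-2}$. Their entropy is $O(D\log D)=o(nd)$, so the total is at most $B$ for small $c$ and large $d$.

For now, ignore the rounding of the weights. Given all inputs and the seed, $z=f_t-\omega\hat f_s$ has weight covariance $(1-\varepsilon)P+\varepsilon I\preceq I$. Put $\tilde\psi_j=\psi(\tilde x_j)$ and $A=\sum_{j\le q}\tilde\psi_j\tilde\psi_j^T$. Estimate $z$ by
$$\hat z=\Pi z-\mu(I-\Pi)A\Pi z,\qquad\mu=(1-\varepsilon)b/4.$$
Since $\mathbb E\|A\|_F^2=q+q(q-1)/D\le2q$, expanding the square gives
$$\mathbb E\|z-\hat z\|^2\le D\,\mathcal R(\hat f_{pt})+2\mu(1-\varepsilon)q\,\mathbb E\big[\tilde\psi_1^T\Pi P(I-\Pi)\tilde\psi_1\big]+2\mu^2q.\tag{15}$$
Let $\phi=\psi(x_1)$. As $P\phi=0$, the bracketed quantity is at most $2\theta-\|P\Pi\phi\|^2$.

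We show that $\mathbb E\|P\Pi\phi\|^2\to b$. Let $y=\Pi\phi-(n_t/D)\phi$. Then $\|y\|\le1$, $\mathbb E\|y\|^2\to T(1-T)$ and $Py=P\Pi\phi$. Also $y^T\phi\to0$ in probability, by (14) applied to $I-\Pi$. Let $P'$ be the analogue of $P$ for $X_{-1}$. It is independent of $(y,\phi)$, and
$$\|Py\|^2=y^TP'y-\frac{(y^TP'\phi)^2}{\phi^TP'\phi}.$$
The first term has mean tending to $b$. The second is at most one and tends to zero in probability by (14). This proves the claim.

The last two terms of (15) therefore sum to at most $-q\big((1-\varepsilon)^2b^2/8-o(1)\big)$. Rounding the source weights changes the final weights by $O((1+q)D^{-3/2})=o(1)$ in norm. Dividing (15) by $D$ proves b). ∎

### C.3 Proof of part c), and sharpness of the scale in Theorem 1

By b), it suffices to prove $\mathcal R_B\le Ce^{-c\beta}+o(1)$ for large $\beta$. Take $\theta=C2^{-\beta/2}<\frac14$. Store every $\tilde x_j$, together with its source label multiplied by $\omega$ and rounded to a multiple of $\theta$. This costs $\beta nd/2+o(nd)$ bits. Since $\varepsilon=0$, each stored label differs from $f_t(\tilde x_j)$ by at most $C\theta^2$ in mean square.

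As $S+T\ge1$, we can select $N=\lfloor(1-\sqrt\theta)D\rfloor$ of the stored and target examples. Their inputs are independent and uniform. Let $\Phi\in\mathbb R^{N\times D}$ be their feature matrix, and run ridge regression with parameter $\theta$.

The map from labels to weights has norm at most $1/(2\sqrt\theta)$. The label errors therefore contribute at most $C\theta D$ to the squared weight error. The squared bias is at most
$$\mathbb E\operatorname{tr}\big[\theta(\theta I+\Phi^T\Phi)^{-1}\big]\le D-N+\theta\,\mathbb E\operatorname{tr}(\Phi\Phi^T)^{-1}.$$
Each diagonal entry of $(\Phi\Phi^T)^{-1}$ is the reciprocal of a leave-one-out posterior variance. It tends to $\theta^{-1/2}$ in probability by (14), and it has bounded second moment by Lemma 4. Its mean therefore has the same limit. The risk is thus at most $C\sqrt\theta+o(1)$, which proves c). ∎

The same argument applies with any noise level $0<\sigma\le\theta$. This kernel and input distribution satisfy (A1)–(A3), and noise only increases $\mathcal R(\hat f_{pt})$. For small fixed $\theta$, a model of $O(n_sd)$ bits therefore improves on $\hat f_{pt}$ by a constant under the hypotheses of Theorem 1. Hence $n_sd$ in that theorem cannot be replaced by a quantity of larger order.
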